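\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbq}{\mathbf{q}}
\newcommand{\bbr}{\mathbf{r}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\calM}{\mathcal{M}}

\title{A Short Proof of Approximate Convergence\\ for Tatonnement in Large Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tatonnement with a fixed step size can cycle when buyers have linear utilities.
Cole and Tao showed that it nonetheless approaches an approximate equilibrium at a linear rate in Fisher markets with reserve prices and CES utilities (linear included, Leontief excluded), provided the step size is small enough and a large market assumption holds with a small enough parameter.

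This paper gives a short, self-contained proof of their theorem, with their constants and also with better ones.
The utilities enter through a single inequality between power means.
The proof needs no strong convexity estimate and no bound on the sum of the prices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An equilibrium is a more convincing prediction when a simple process leads to it.
For markets, the classical candidate is tatonnement, in which each price moves in the direction of the excess demand for its good.
Linear utilities are an obstacle: an arbitrarily small price change can shift a buyer's whole budget from one good to another, and the prices may then oscillate forever.

Cole and Tao~\cite{CT19} showed that the damage is limited if, in each round, the linear and nearly linear buyers together shift little money.
In a Fisher market with reserve prices and non-Leontief CES utilities that has this property, tatonnement with a small step size drives a natural potential function, at a linear rate, to within a small error of its equilibrium value.

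Their proof has three parts.
The first is a lower bound on the progress made in one round, assembled from four lemmas that cover different ranges of the CES parameter.
The second is an upper bound on the distance to the optimum. It rests on two estimates imported from Cheung, Cole and Devanur~\cite{CCD13}, one of them a strong convexity bound, and on a further lemma for goods that hit their reserve prices.
The third is an inductive bound on the sum of the prices.

We keep the plan of comparing progress with distance, but obtain both bounds from one inequality (Lemma~\ref{lem:index}), which compares a buyer's utilities at two price vectors using her spending at just one of them.
Three observations remove most of the work.
\begin{itemize}
\item For a linear or nearly linear buyer, one should use her spending at the \emph{new} prices. The required bound then takes one line, which replaces the longest calculation in~\cite{CT19}.
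\item Applied to the current and the equilibrium prices, the same inequality bounds the distance by a sum of concave functions of one variable. Their maximizers are explicit, and Bernoulli's inequality compares them with the tatonnement step. This replaces both imported estimates.
\item The error due to the nearly linear buyers can be charged to spending and reserve prices, whose totals never change. So the third part of the proof disappears.
\end{itemize}
The last point also repairs a slip. The bound on the sum of the prices in~\cite{CT19} is not correct as printed (Example~\ref{ex:sum}), but our proof shows that the theorem holds with the printed constants.

\paragraph{Related work}
Cheung, Cole and Devanur~\cite{CCD13} interpreted tatonnement as generalized gradient descent on the potential function used here.
Avigdor-Elgrabli, Rabani and Yadgar~\cite{ARY14} simplified their analysis for a linearized update; that argument needs a smooth potential, and so excludes linear utilities.
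Nan, Gao and Kroer~\cite{NGK25} proved linear convergence to an approximate equilibrium without a large market assumption, for an additive update and linear or quasi-linear utilities.
The proof of their quadratic growth bound uses the linear case of Lemma~\ref{lem:index}, with the equilibrium spending.
Chu and Li~\cite{CL26} exploit convexity in the logarithms of the prices, as our first observation implicitly does, to analyze a different update for buyers with a common nonlinear CES parameter.
None of these results contains the theorem of Cole and Tao, and we know of no proof of it other than theirs.

Lemma~\ref{lem:index} comes from the fact that a CES cost-of-living index is a power mean of the price ratios.
This is the Lloyd--Moulton formula of index number theory~\cite{Lloyd75}.
It also underlies the strong convexity bound of~\cite{CCD13}, and it appears as Claim~10 in~\cite{CT19}.
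Our treatment of the buyers who are far from linear merges Lemmas~6 and~7 of~\cite{CT19}, our bound for the other buyers extends their Lemma~4, and our inequality~\eqref{eq:step} is essentially their Claim~8.

\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the model and states the theorem.
Section~\ref{sec:overview} deduces it from two lemmas, which are proved in Sections~\ref{sec:progress} and~\ref{sec:distance}.
Section~\ref{sec:discussion} comments on the rate.
The appendix checks the original constants against ours.

\section{Preliminaries}
\label{sec:prelim}

The model is that of~\cite{CT19}.

\paragraph{Fisher Market}
Each good $j$ is divisible, and has unit supply and a reserve price $r_j>0$. All price vectors satisfy $\bbp\ge\bbr$.
Buyer $i$ has a budget $e_i>0$ and a utility function $u_i$.
At prices $\bbp$ she demands a bundle $\bbx_i$ attaining
\[
U_i(\bbp)=\max\{u_i(\bbx) : \bbx\ge 0,\ \bbx\cdot\bbp\le e_i\},
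\]
with ties broken arbitrarily.
Prices $\bbp^*$ are an \emph{equilibrium} if, for some choice of demands, $\sum_i x_{ij}\le 1$ for every $j$, with equality whenever $p_j^*>r_j$.

\paragraph{CES utilities}
We take $u_i(\bbx_i)=\big(\sum_j a_{ij}x_{ij}^{\rho_i}\big)^{1/\rho_i}$, where $-\infty<\rho_i\le 1$ and the coefficients $a_{ij}\ge0$ are not all zero.
The value $\rho_i=1$ gives a linear utility, and $\rho_i=0$ stands for the Cobb-Douglas utility $\prod_j x_{ij}^{a_{ij}}$ with $\sum_j a_{ij}=1$.
As in~\cite{CT19}, the Leontief limit $\rho_i=-\infty$ is excluded.
Let $c_i=\rho_i/(\rho_i-1)$, with $c_i=-\infty$ for a linear buyer; this is a decreasing function of $\rho_i$. Set
\[
c=\max_i c_i<1,\qquad \bar c=\max\{c,0\},\qquad \gamma=\frac1{1-\bar c}\ge 1 .
\]

\paragraph{Notation}
The total demand for good $j$ is $x_j=\sum_i x_{ij}$, and its excess demand is $z_j=x_j-1$.
Buyer $i$ spends $b_{ij}=p_jx_{ij}$ on it, and $b_j=\sum_i b_{ij}=p_j(1+z_j)$.
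Budgets are spent in full, so $\sum_j b_j=E$, where $E=\sum_i e_i$.
A superscript $t$ refers to round $t$. We put
\[
W=E+\sum_j r_j,\qquad \kappa_0=\max_j\frac{p_j^*}{r_j}\ge1 .
\]
For $y>0$, let $\ell_d(y)=(y^d-1)/d$ if $d\neq0$, and $\ell_0(y)=\log y$.

Tatonnement with step size $0<\lambda\le1$ starts from any $\bbp^0\ge\bbr$ and sets
\[
p_j^{t+1}=p_j^te^{\Delta_j^t},\qquad
\Delta_j^t=\max\Big\{\lambda\min\{z_j^t,1\},\ \log\frac{r_j}{p_j^t}\Big\}.
\]
Fix a threshold $0<\sigma<1$, and write $s=\sigma/(1-\sigma)$.

\begin{assume}[Large Market Assumption~\cite{CT19}]
\label{ass:large}
We have $E\ge\max_j r_j$, and there is an $\epsilon>0$ such that for every good $j$ and round $t$,
\[
\sum_{i:\rho_i\ge\sigma}|b_{ij}^t-b_{ij}^{t+1}|\le\epsilon\,(b_j^t+r_j).
\]
\end{assume}

Convergence is measured by the Eisenberg-Gale dual potential
\[
F(\bbp)=\sum_j p_j+\sum_i e_i\log U_i(\bbp).
\]
Given $0<\theta<1$ and $\kappa\ge\kappa_0$, the constants of Cole and Tao are
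\begin{equation}
\label{eq:constants}
\begin{aligned}
\alpha&=\frac{1-\lambda-2\lambda\max\{s,1\}-2\epsilon-2\theta}
{\max\big\{2,\frac1{2C(\kappa)}\big\}\,\max_j\frac{E}{\lambda r_j}},\\
\calM&=\max\Big\{\sum_jp_j^0,\ \Big((e^\lambda-2\lambda)\frac{1+2\lambda-e^\lambda}{\lambda}+\lambda\Big)W\Big\},
\end{aligned}
\end{equation}
where, in our notation,
\[
C(\kappa)=\min_{d\in\{c,0\}}\frac{\kappa-1-\ell_d(\kappa)}{(\kappa-1)^2}.
\]
At $\kappa=1$ the fraction means its limit $(1-d)/2$, and if $c=-\infty$ only $d=0$ is used.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:large} holds, $\lambda s\le1$, $0<\theta<1$ and $\kappa\ge\kappa_0$.
Let $\alpha$ and $\calM$ be given by~\eqref{eq:constants}, with $\alpha>0$. Then for all $t\ge0$,
\[
F(\bbp^t)-F(\bbp^*)\le(1-\alpha)^t\big(F(\bbp^0)-F(\bbp^*)\big)+\frac{2\lambda\epsilon^2\calM}{\alpha\theta},
\]
and whenever $F(\bbp^t)-F(\bbp^*)\ge\frac{4\lambda\epsilon^2\calM}{\alpha\theta}$,
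\[
F(\bbp^{t+1})-F(\bbp^*)\le\Big(1-\frac\alpha2\Big)\big(F(\bbp^t)-F(\bbp^*)\big).
\]
Both conclusions also hold if, in place of~\eqref{eq:constants}, $\alpha$ and $\calM$ are any numbers with
\begin{equation}
\label{eq:range}
0<\alpha\le\frac{\lambda\beta}{\gamma\kappa_0}
\quad\text{and}\quad \calM\ge\frac W4,
\qquad\text{where }\beta=1-\lambda-2\lambda s-2\theta .
\end{equation}
\end{theorem}

Apart from its last sentence, this is Theorem~1 of~\cite{CT19}.
The condition $\alpha>0$ is implicit there: for $\alpha<0$ the first conclusion already fails at $t=0$.

\section{An Overview of the Analysis}
\label{sec:overview}

We compare both the progress in round $t$ and the distance to the optimum with
\[
S^t=\sum_j p_j^tz_j^t\Delta_j^t .
\]
Every term of this sum is nonnegative, because $\Delta_j^t$ is zero or has the sign of $z_j^t$.

\begin{lemma}
\label{lem:progress}
If Assumption~\ref{ass:large} holds, $\lambda s\le 1$ and $\theta>0$, then
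\[
F(\bbp^t)-F(\bbp^{t+1})\ge\beta S^t-\frac{\lambda\epsilon^2W}{2\theta}.
\]
\end{lemma}

\begin{lemma}
\label{lem:distance}
$\displaystyle F(\bbp^t)-F(\bbp^*)\le\frac{\gamma\kappa_0}{\lambda}\,S^t$.
\end{lemma}

The constants~\eqref{eq:constants} play no part in the argument. All we need is the following fact, checked in a few lines in the appendix.

\begin{claim}
\label{clm:constants}
If $E\ge\max_j r_j$, and the constants~\eqref{eq:constants} have $\alpha>0$, then they satisfy~\eqref{eq:range}.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{clm:constants}, we may assume~\eqref{eq:range}; in particular $0<\alpha<1$.
Let $G^t=F(\bbp^t)-F(\bbp^*)$ and $\delta=2\lambda\epsilon^2\calM/\theta$.
Lemma~\ref{lem:distance} gives $\alpha G^t\le\beta S^t$, and so Lemma~\ref{lem:progress} gives
\[
G^{t+1}\le(1-\alpha)G^t+\delta .
\]
By induction, $G^t\le(1-\alpha)^tG^0+\delta/\alpha$, which is the first conclusion.
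If $G^t\ge2\delta/\alpha$, then $\delta\le\alpha G^t/2$, and the second follows.
\end{proof}

\section{The Proof of the Progress Lemma}
\label{sec:progress}

The next lemma is the only place where the form of the utilities is used.

\begin{lemma}
\label{lem:index}
Let $\bbp,\bbq$ be price vectors, let $b_{ij}$ be buyer $i$'s spending at $\bbp$, and let $d$ be real.
If $d\ge\max\{c_i,0\}$, then
\[
e_i\log\frac{U_i(\bbp)}{U_i(\bbq)}\le\sum_jb_{ij}\,\ell_d\Big(\frac{q_j}{p_j}\Big).
\]
If $d\le\min\{c_i,0\}$, the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $Y=U_i(\bbp)/U_i(\bbq)$, $y_j=q_j/p_j$ and $w_j=b_{ij}/e_i$.
Consider the power means $M_d=(\sum_jw_jy_j^d)^{1/d}$, with $M_0=\prod_jy_j^{w_j}$ and $M_{-\infty}=\min_{j:w_j>0}y_j$.
By the power mean inequality, $M_d$ is nondecreasing in $d$.

For $\rho_i\ne0,1$, the textbook formulas for CES demand,
\[
w_j=\frac{a_{ij}^{1-c_i}p_j^{c_i}}{\sum_ka_{ik}^{1-c_i}p_k^{c_i}},
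\qquad
U_i(\bbp)=e_i\Big(\sum_ka_{ik}^{1-c_i}p_k^{c_i}\Big)^{-1/c_i},
\]
give $Y=M_{c_i}$.
The same is true for $\rho_i=0$, where $w_j=a_{ij}$ and $U_i(\bbp)$ is proportional to $\prod_jp_j^{-a_{ij}}$.
For a linear buyer only the first assertion applies, and $Y\le M_{-\infty}$, because $U_i(\bbp)=e_ia_{ij}/p_j$ and $U_i(\bbq)\ge e_ia_{ij}/q_j$ whenever $w_j>0$.

Hence, for $d\ge\max\{c_i,0\}$, using $y^d\ge1+d\log y$ in the second step,
\[
\log Y\le\log M_d\le\ell_d(M_d)=\sum_jw_j\ell_d(y_j).
\]
For $d\le\min\{c_i,0\}$ both inequalities are reversed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
We drop the superscript $t$, and mark round $t+1$ with a prime.
We will use $e^v\le1+v+v^2$ for $|v|\le1$.
The update rule gives $|\Delta_j|\le\lambda\min\{|z_j|,1\}$, and therefore
\begin{equation}
\label{eq:step}
\sum_jp_j\Delta_j^2\le\lambda S,
\qquad
\sum_jb_j\Delta_j^2=\sum_jp_j\Delta_j^2+\sum_j(p_jz_j\Delta_j)\Delta_j\le2\lambda S .
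\end{equation}

If $\rho_i<\sigma$, then $c_i\ge-s$. The reverse inequality of Lemma~\ref{lem:index}, with $\bbq=\bbp'$ and $d=-s$, together with $|s\Delta_j|\le\lambda s\le1$, gives
\[
e_i\log\frac{U_i(\bbp')}{U_i(\bbp)}
\le\sum_jb_{ij}\frac{e^{-s\Delta_j}-1}{s}
\le-\sum_jb_{ij}\Delta_j+s\sum_jb_{ij}\Delta_j^2 .
\]
If $\rho_i\ge\sigma$, then $c_i<0$. We apply Lemma~\ref{lem:index} backward in time, from $\bbp'$ to $\bbp$, with $d=0$:
\[
e_i\log\frac{U_i(\bbp')}{U_i(\bbp)}
\le-\sum_jb'_{ij}\Delta_j
\le-\sum_jb_{ij}\Delta_j+\sum_j|b_{ij}-b'_{ij}|\,|\Delta_j| .
\]
Sum over the buyers, and add $p_j'-p_j\le p_j(\Delta_j+\Delta_j^2)$ for each good.
As $p_j-b_j=-p_jz_j$, Assumption~\ref{ass:large} yields
\[
F(\bbp')-F(\bbp)\le-S+\sum_j(p_j+sb_j)\Delta_j^2+\sum_j(b_j+r_j)\,\epsilon|\Delta_j| .
\]
By~\eqref{eq:step}, the first sum is at most $(\lambda+2\lambda s)S$.
By the AM--GM inequality, the second is at most
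\[
\sum_j(b_j+r_j)\Big(\frac{\theta\Delta_j^2}{2\lambda}+\frac{\lambda\epsilon^2}{2\theta}\Big)
\le\frac{3\theta}2S+\frac{\lambda\epsilon^2W}{2\theta},
\]
where we used $r_j\le p_j$, \eqref{eq:step}, and $\sum_j(b_j+r_j)=W$.
Since $3\theta/2\le2\theta$, this proves the lemma.
\end{proof}

\section{Bounding the Distance to the Equilibrium Value}
\label{sec:distance}

We use Bernoulli's inequality $(1+z)^k\ge1+kz$, which holds for $k\ge1$ and $z\ge-1$, and also for $k\le0$ and $z>-1$.

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
Again we drop the superscript $t$.
Lemma~\ref{lem:index} with $\bbq=\bbp^*$ and $d=\bar c$, summed over the buyers, gives
\[
F(\bbp)-F(\bbp^*)\le\sum_jp_j\,g_j\Big(\frac{p_j^*}{p_j}\Big),
\qquad\text{where } g_j(y)=x_j\ell_{\bar c}(y)-(y-1).
\]
Both $p_j^*/p_j$ and $1$ lie in the interval $[r_j/p_j,\kappa_0]$.
Since $g_j'(y)=x_jy^{-1/\gamma}-1$, the function $g_j$ is concave, and its maximum on this interval is attained at the point $\hat y_j$ nearest to $x_j^\gamma$.
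The tangent at $y=1$ gives $g_j(\hat y_j)\le z_j(\hat y_j-1)$.
So it suffices to show that
\[
|\hat y_j-1|\le\frac{\gamma\kappa_0}{\lambda}\,|\Delta_j| .
\]

\noindent{\bf Case 1}: $z_j\ge0$.
Here $1\le\hat y_j=\min\{x_j^\gamma,\kappa_0\}$, and
\[
\hat y_j-1=\hat y_j\Big(1-\frac1{\hat y_j}\Big)
\le\kappa_0\big(1-x_j^{-\gamma}\big)
\le\kappa_0\min\{\gamma z_j,1\}
\le\frac{\gamma\kappa_0}\lambda\,\Delta_j .
\]

\noindent{\bf Case 2}: $z_j<0$.
Here $1\ge\hat y_j=\max\{x_j^\gamma,r_j/p_j\}$ and $|\Delta_j|=\min\{\lambda|z_j|,\log(p_j/r_j)\}$. As $\gamma/\lambda\ge1$,
\[
1-\hat y_j=\min\Big\{1-x_j^\gamma,\ 1-\frac{r_j}{p_j}\Big\}
\le\min\Big\{\gamma|z_j|,\ \log\frac{p_j}{r_j}\Big\}
\le\frac\gamma\lambda\,|\Delta_j| . \qedhere
\]
\end{proof}

\section{Discussion and Open Questions}
\label{sec:discussion}

The shorter proof is also less sensitive to low reserve prices.
Since $C(\kappa)\le1/(\kappa-1)$ and $\max_jE/r_j\ge\kappa_0$, the denominator of $\alpha$ in~\eqref{eq:constants} is at least $\kappa_0(\kappa_0-1)/(2\lambda)$.
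Its counterpart in~\eqref{eq:range} is $\gamma\kappa_0/\lambda$, which is linear in $\kappa_0$.

Cole and Tao ask whether their result extends to Leontief utilities or to asynchronous updates, and we settle neither question.
For the first, the obstacle is that $\gamma=\max\{1,1-\min_i\rho_i\}$ becomes infinite, and the functions $g_j$ become linear.
Is there a natural assumption on the diversity of the buyers that gives an approximate form of Lemma~\ref{lem:distance} in this limit?

\appendix
\section{The Original Constants}

\begin{proof}[Proof of Claim~\ref{clm:constants}]
By Taylor's theorem, the fraction in the definition of $C(\kappa)$ equals $\frac12(1-d)\xi^{d-2}>0$ for some $\xi\in[1,\kappa]$.
Taking $d=\bar c$ shows that $\frac1{2C(\kappa)}\ge\gamma$.
Each $p_j^*$ equals either $r_j$ or the equilibrium spending on good $j$, so $p_j^*\le E$ and $\kappa_0\le\max_jE/r_j$.
Thus the denominator of $\alpha$ is at least $\gamma\kappa_0/\lambda$, while its numerator lies in $(0,\beta]$.
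Finally, $1+\lambda\le e^\lambda\le1+\lambda+\lambda^2$ gives $\calM\ge\big((1-\lambda)^2+\lambda\big)W\ge\frac34W$.
\end{proof}

Lemma~3 of~\cite{CT19} asserts that $\sum_jp_j^t\le\calM$ in every round, for the $\calM$ in~\eqref{eq:constants}.
Its proof uses the factor $(1+2\lambda-e^\lambda)/\lambda$ where the reciprocal is needed.
The following example, which our proof does not use, shows that the printed bound can fail.

\begin{example}
\label{ex:sum}
Take one good and one buyer, with $E=1$, $r_1=0.01$, $p_1^0=0.5$ and $\lambda=0.1$. Then $\calM<0.97$.
While the price is at most $0.97$, the excess demand exceeds $0.03$, so the price grows by a factor of at least $e^{0.003}$ per round.
Hence it eventually exceeds $\calM$.
\end{example}

\end{document}
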